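# A randomized choice of pairs leads the Jacobi algorithm to a locally best low multilinear rank approximation of almost every symmetric tensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ishteva, Absil and Van Dooren proved that the accumulation points of their Jacobi algorithm for symmetric low multilinear rank approximation are stationary. We show that a simple random choice among the index pairs admitted by that algorithm gives local optimality. For a generic symmetric tensor of any order $d\ge3$ and almost every starting point, the iterates converge linearly, with probability one, to a nondegenerate local maximizer (up to the choice of bases). The rotation angles are not modified. Linear convergence to a stationary point holds for generic tensors from every starting point and for every admissible choice of pairs. Two examples show that other admissible choices can lead to a saddle point for an open set of data, and that special tensors admit divergent runs.

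**Key words.** symmetric tensor, multilinear rank, Jacobi rotation, saddle point, linear convergence.

**AMS subject classifications.** 15A69, 65F99, 90C26

## 1. Introduction

Approximation by a symmetric tensor of low multilinear rank is a standard way to compress higher-order moments and cumulants. It amounts to maximizing a polynomial $f$ over the orthogonal group [4].

Ishteva, Absil and Van Dooren [10] do this by plane rotations. Each iteration selects an index pair whose directional derivative is not too small relative to the gradient, and then maximizes $f$ exactly over the angle. Their main result [10, Theorem 5.4] is that all accumulation points are stationary. It does not say whether the iterates converge, how fast they do so, or whether a limit is a maximizer. Generic convergence to local maxima is asserted without proof in [10, §6].

Later work on Jacobi methods has addressed the first two questions. Li, Usevich and Comon [13] proved convergence of the same scheme for a different objective, the orthogonal diagonalization of matrices and third-order tensors. They also introduced a convergent variant with a proximal term in the angle. Extensions to unitary transformations [16, 17] use a proximal term, or a quadratic subproblem together with further conditions. The limits guaranteed by these theorems are stationary points. Hu and Ye [9] obtain linear rates for generic data, for other algorithms, from the Morse property of the distance function.

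On the third question, the closest result is due to Jin, Kileel, Kolda and Ward [11]. For the present objective, they show that projected gradient iterations reach second-order stationary points from almost every start. Saddle avoidance is also known for coordinate gradient methods with short steps and a coordinate choice independent of the iterate [2, 3, 12]. These results do not cover the Jacobi algorithm, whose steps are not invertible, can be long even when the gradient is small, and use pairs that depend on the iterate.

We answer all three questions for tensors of order $d\ge3$ outside an algebraic hypersurface (Theorem 5.6).

- Every run of the algorithm of [10] converges linearly to a stationary point.
- If the admissible pair is drawn with the probabilities (3.3) below, then from almost every start the limit almost surely gives a strict locally best approximation.

Nothing is assumed about the limit point. The second statement fails for some admissible choices of pairs, so the assertion in [10, §6] depends on how the pairs are selected.

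Section 2 fixes the notation and the class of tensors. Section 3 describes the algorithm and the random choice, and Section 4 gives the examples. The proofs are in Section 5, and Section 6 concludes.

## 2. Problem formulation

### 2.1. Basic definitions and notation

Fix $d\ge3$ and $1\le R<I$. Let $\mathbb S$ be the space of real symmetric $(I\times\dots\times I)$-tensors of order $d$, with the Frobenius inner product. The *support* of a tensor is the span of its mode-1 vectors, and its *rank* is the dimension of the support. The tensors supported in a subspace $V$ form a space $\mathbb S(V)$, with orthogonal projector $P_V$.

For a matrix $\Omega$ we put $\Omega\cdot\mathcal T=\sum_{i=1}^d\mathcal T\bullet_i\Omega$, where $\bullet_i$ is the mode-$i$ product. This operator is skew-adjoint when $\Omega$ is skew-symmetric. The Euclidean norm of a vector is written $|\cdot|$. The orthogonal group $O_I$ has dimension $D=I(I-1)/2$ and carries the Haar measure.

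### 2.2. The symmetric problem

Let $\mathcal A\in\mathbb S$. For $Q\in O_I$, let $U$ be the span of the first $R$ columns of $Q$, and set
$$\mathcal X(Q)=P_U\mathcal A,\qquad f(Q)=\|\mathcal X(Q)\|^2=\|\mathcal A\|^2-\|\mathcal A-\mathcal X(Q)\|^2 .$$
Maximizing $f$ yields a best symmetric approximation of rank at most $R$.

A *pair* is an index $j=(m,n)$ with $m\le R<n$. There are $N=R(I-R)$ pairs. Right multiplication by the rotation $G_j(\theta)$ replaces the columns $q_m,q_n$ by $q_m\cos\theta+q_n\sin\theta$ and $q_n\cos\theta-q_m\sin\theta$. Let $\partial_j$ denote the derivative along this rotation, and put $g=(\partial_jf)_j\in\mathbb R^N$. Since $f$ depends only on $U$, we have $|g|=\sqrt2\,\|\operatorname{grad}f\|$.

At a stationary point, the Hessian is the symmetric matrix $H=(\partial_jg_i)$. We call the point a *saddle* if $H$ has a positive eigenvalue. We call it a *nondegenerate local maximizer* if $H$ is negative definite and $\mathcal X(Q)$ has rank $R$. In the latter case $\mathcal X(Q)$ is a strict local minimizer of the distance to $\mathcal A$ among symmetric tensors of rank at most $R$.

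### 2.3. Regular tensors

We call $\mathcal A$ *regular* if the following hold.

- **(R1)** Near each stationary point $Q_*$ we have $|f(Q)-f(Q_*)|\le C|g(Q)|^2$ for some $C$.
- **(R2)** Stationary points with the same value of $f$ give the same tensor $\mathcal X$.
- **(R3)** Each stationary point is a saddle or a nondegenerate local maximizer.
- **(R4)** For pairs $i\ne j$, the set $\{f>0,\ g_i=0,\ g_j\,\partial_jg_i=0\}$ has dimension at most $D-2$.

Lemma 5.1 shows that generic tensors are regular.

We cannot simply require the stationary subspaces to be isolated. Take $d=3$, $R=2$ and a unit vector $u$ that is stationary for the rank-one problem. Every unit vector $w\perp u$ with $\mathcal A(u,w,w)=\mathcal A(w,w,w)=0$ gives a stationary subspace $\operatorname{span}(u,w)$, with an approximation of rank one. These are only two equations on a sphere of dimension $I-2$.

## 3. Jacobi algorithm

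### 3.1. The iteration

The algorithm of [10], written for order $d$, is the following.

**Algorithm 1.** Given $Q_1\in O_I$ and $0<\varepsilon\le 2/I$, repeat for $k=1,2,\dots$

1. If $g(Q_k)=0$, stop.
2. Choose a pair $j_k$ that is *admissible*, meaning that
$$|g_{j_k}(Q_k)|\ge\varepsilon\|\operatorname{grad}f(Q_k)\|. \tag{3.1}$$
3. Let $\theta_k$ maximize $h_k(\theta)=f(Q_kG_{j_k}(\theta))$. Break ties by smallest modulus, then by positive sign.
4. Set $Q_{k+1}=Q_kG_{j_k}(\theta_k)$.

A sequence produced in this way is a *run*. A run that stops is extended as a constant sequence. Since $h_k$ has period $\pi$, we have $|\theta_k|\le\pi/2$. Also $g_{j_k}(Q_{k+1})=0$, so consecutive pairs differ.

Let $M>0$ bound the second and third derivatives of all functions $\theta\mapsto f(QG_j(\theta))$. Evaluating $h_k$ at $h_k'(0)/M$, as in [10, Lemma 5.3], gives
$$f(Q_{k+1})-f(Q_k)\ge\frac{\varepsilon^2}{4M}|g(Q_k)|^2. \tag{3.2}$$

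### 3.2. Choosing a pair

In a *random run*, the pair $j_k=j$ is drawn with probability $\pi_j(g(Q_k))$, where
$$\pi_j(g)=\frac{(3|g_j|-\|g\|_\infty)_+}{\sum_i(3|g_i|-\|g\|_\infty)_+},\qquad x_+=\max(x,0). \tag{3.3}$$

Remarks:

- A drawn pair has $|g_j|>\|g\|_\infty/3\ge2|g|/(3I)$. Hence a random run is a run of Algorithm 1 for every $\varepsilon\le2\sqrt2/(3I)$.
- Given the gradient, which (3.1) already involves, the draw costs $O(N)$ operations.
- Apart from admissibility, we use three properties of $\pi$. It is invariant under positive scaling, it is Lipschitz on the unit sphere, and $\pi_j(g)>0$ whenever $|g_j|\ge\|g\|_\infty/2$.

## 4. Examples

Both examples have $d=3$. Entries not determined by the listed ones through symmetry are zero.

### 4.1. Convergence to a saddle for an open set of data

Let $I=4$, $R=1$, $a_{111}=1$ and $a_{123}=a_{124}=a_{134}=3/10$. The identity is stationary with $H=-6B$, where $B$ has diagonal entries $1$ and off-diagonal entries $-3/5$. The eigenvalues of $B$ are $8/5,\,8/5,\,-1/5$. Thus every nearby tensor has a saddle whose first column $u$ is near $e_1$. Denote its value by $c$.

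For $Q$ near the identity, put $y=(q_n^Tu)_{n=2,3,4}$. Then
$$f(Q)=c-3y^TBy+o(|y|^2),\qquad g(Q)=6By+o(|y|),$$
as the tensor and $Q$ approach the given tensor and the identity. For the unperturbed data, each one-dimensional objective is $\cos^6\theta$. Hence the optimal angles nearby are $O(|y|)$. The rotation $(1,n)$ changes only the entry $y_n$ of $y$.

We select pairs so that the two untouched entries of $y$ have a nonpositive product. Let $\{i,l,n\}=\{2,3,4\}$, and suppose that $(1,n)$ has just been used, with $y_iy_l\le0$. After exchanging $i$ and $l$ if necessary, $y_ly_n\le0$. We use $(1,i)$ next. Since $(By)_n=o(|y|)$,
$$(By)_i=\tfrac85\big(\tfrac23y_n-y_l\big)+o(|y|),\qquad (By)_l=\tfrac85(y_l-y_n)+o(|y|).$$
So the chosen derivative is at least half of the largest in modulus, and the pair even has positive probability under (3.3). After the rotation, $|y|=O(|y_l|+|y_n|)$ and
$$y^TBy\ge\tfrac{16}{25}(y_l^2+y_n^2)-\tfrac{48}{25}y_ly_n\ge\tfrac{16}{25}(y_l^2+y_n^2).$$
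Thus $c-f$ stays between two positive multiples of $|y|^2$, and it decreases geometrically by (3.2). The sum of the moduli of the angles is therefore bounded by a multiple of the initial $|y|$. The run stays in the neighborhood and converges to a saddle.

The construction can begin with the pair $(1,2)$ whenever $y$ is small, its direction is close to $(1,-1,0)$, and $y_4>0$. This describes an open set of tensors and starting points.

### 4.2. A divergent run

Let $I=6$ and $R=3$, and let the entries with indices $111,222,333,444,112,145,344,146$ equal $1$. Use only the pairs $(i,i+3)$. Then $q_i=c_ie_i+s_ie_{i+3}$ for $i\le3$, with $c_i=\cos t_i$ and $s_i=\sin t_i$, and
$$f=(c_1^3+s_1^3)^2+c_2^6+c_3^6+3(c_1^2c_2+2c_1s_1s_2)^2+3(s_1^2c_3+2c_1s_1s_3)^2 .$$
This function is invariant under $t\mapsto(\pi/2-t_1,t_3,t_2)$, and
$$f=6-9t_1^2+12t_1t_2-6t_2^2-3t_3^2+O(|t|^3).$$
The points $t=0$ and $t=(\pi/2,0,0)$ are stationary on $O_6$, since no nonzero entry has exactly one index outside $\{1,2,3\}$, or exactly one outside $\{2,3,4\}$.

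For $t_2=t_3=0$, the only maximizers in $t_1$ modulo $\pi$ are $0$ and $\pi/2$. For small $t_2,t_3$ they move, to leading order, to $2t_2/3$ and $\pi/2-2t_3/3$. The corresponding values are $6-2t_2^2-3t_3^2$ and $6-3t_2^2-2t_3^2$. At the first, maximizing over $t_2$ multiplies $t_2$ by $2/3$, to leading order. At the second, the same holds for $t_3$.

Start at $t=(0,5\tau,4\tau)$ with $\tau>0$ small, and repeat the pairs $(1,4),(2,5),(1,4),(3,6)$. The relative errors are $O(t_2+t_3)$ and have sum $O(\tau)$. Hence $t_2/t_3$ alternates between values near $5/4$ and $5/6$, and $t_1$ accumulates at both $0$ and $\pi/2$ modulo $\pi$.

Each derivative used is at least a fixed multiple of $t_2+t_3$ in modulus, while the full gradient is $O(t_2+t_3)$. So (3.1) holds for a fixed $\varepsilon>0$, and the subspaces do not converge.

## 5. Convergence proof

The proof consists of five lemmas. Lemma 5.1 shows that generic tensors are regular, and Lemma 5.2 controls runs that stay just below a stationary value. Lemmas 5.3 and 5.4 compare two points from which a random run is very likely to stay below that value. Their difference cannot point in a direction of positive curvature, so such points are rare near a saddle. Lemma 5.5 transfers this back to the starting point.

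In Lemma 5.1, the use of the distance function follows [9], and the kernel of the map $\Lambda$ is the critical space of [5]. The later lemmas use the monotonicity of a quadratic form under Gauss–Seidel steps. This is the classical idea behind the Ostrowski–Reich theorem [15]; see [7, Appendix] for the Gauss–Seidel view of alternating maximization.

**Lemma 5.1.** *There is a nonzero polynomial $\Delta$ on $\mathbb S$ such that $\mathcal A$ is regular whenever $\Delta(\mathcal A)\ne0$.*

*Proof.* The set of regular tensors is semialgebraic, and a semialgebraic null set lies in an algebraic hypersurface [1, Chapter 2]. So it suffices to prove regularity almost everywhere.

The tensors of rank $r$ form a submanifold $\mathbb M_r$. At a tensor $\mathcal X$ with support $V$, its tangent space is
$$T_{\mathcal X}=\mathbb S(V)+\{\Omega\cdot\mathcal X:\Omega^T=-\Omega\}.$$
Let $\Lambda(\mathcal Y)$ be the functional $\Omega\mapsto\langle\mathcal A,\Omega\cdot\mathcal Y\rangle$ on skew-symmetric matrices. It is linear in $\mathcal Y$. The derivative of $f(e^{t\Omega}Q)$ at $t=0$ is $2\Lambda(\mathcal X(Q))(\Omega)$. Hence, if $Q$ is stationary, $\mathcal X(Q)$ is a critical point of $\|\mathcal A-\cdot\|^2$ on some $\mathbb M_r$ with $0\le r\le R$.

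We claim that, for almost every $\mathcal A$, the critical points on these manifolds have three properties.

(i) They are nondegenerate.

(ii) Distinct ones have distinct distances to $\mathcal A$.

(iii) Let $\mathcal X$ be one of them, with support $V$, and put $\mathcal B=\mathcal A-\mathcal X$. If $U\supset V$ has dimension $R$ and $P_U\mathcal B=0$, then
$$\{P_U(\Xi\cdot\mathcal B):\Xi^T=-\Xi,\ \Xi V=0\}=\mathbb S(U)\cap T_{\mathcal X}^\perp .$$

Property (i) holds when $\mathcal A$ is a regular value of the maps $(\mathcal X,\mathcal B)\mapsto\mathcal X+\mathcal B$ on the normal bundles. This is the case almost everywhere [14, §6].

Countably many local inverses of these maps give smooth branches $\mathcal X_a(\mathcal A)$ that cover all nondegenerate critical points. The gradient of $\|\mathcal A-\mathcal X_a\|^2-\|\mathcal A-\mathcal X_b\|^2$ with respect to $\mathcal A$ is $2(\mathcal X_b-\mathcal X_a)$. Its zeros with $\mathcal X_a\ne\mathcal X_b$ therefore form a null set, which proves (ii).

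For (iii), fix $\mathcal X$ and an $R$-dimensional $U_0\supset V$, with orthogonal projector $\Pi$. Since $P_{U_0}(\Omega\cdot\mathcal X)=(\Pi\Omega\Pi)\cdot\mathcal X$, the projector $P_{U_0}$ preserves $T_{\mathcal X}$. It thus maps $T_{\mathcal X}^\perp$ onto $\mathbb S(U_0)\cap T_{\mathcal X}^\perp$. The orthogonal matrices $O$ that fix $V$ pointwise preserve $T_{\mathcal X}^\perp$. Therefore
$$(O,\mathcal B)\mapsto P_{U_0}(\mathcal B\bullet_1O^T\cdots\bullet_dO^T),\qquad \mathcal B\in T_{\mathcal X}^\perp,$$
is a submersion onto $\mathbb S(U_0)\cap T_{\mathcal X}^\perp$. By parametric transversality [8, §2.3], for almost every $\mathcal B$ zero is a regular value of this map as a function of $O$. This is (iii) for all $U=OU_0$. The exceptional $(\mathcal X,\mathcal B)$ form a null set in the normal bundle. That bundle has the dimension of $\mathbb S$, so their sums form a null set in $\mathbb S$.

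Assume (i)–(iii). Then (R2) follows from (ii).

*Proof of (R1).* Let $Q_*$ be stationary, and let $U,\mathcal X,V,\mathcal B,r$ be the associated objects. Let $Q_k\to Q_*$, with subspaces $U_k$, and put $\mathcal X_k=\mathcal X(Q_k)$. For large $k$ there is a unique point $\mathcal Y_k\in\mathbb M_r$ nearest to $\mathcal X_k$. The tensor $P_{U_k}\mathcal Y_k$ is at least as near and still has rank $r$, so $\mathcal Y_k\in\mathbb S(U_k)$. Put
$$\mathcal E_k=\mathcal X_k-\mathcal Y_k\in\mathbb S(U_k)\cap T_{\mathcal Y_k}^\perp,\qquad t_k=\|\mathcal Y_k-\mathcal X\|+\|\mathcal E_k\|.$$
We have $f(Q_k)=\|\mathcal A\|^2-\|\mathcal A-\mathcal Y_k\|^2+\|\mathcal E_k\|^2$. Since $\mathcal X$ is critical on $\mathbb M_r$, this gives $f(Q_k)-f(Q_*)=O(t_k^2)$. It remains to show that
$$t_k=O(|g(Q_k)|). \tag{5.1}$$

Otherwise, along a subsequence, $t_k>0$, $\Lambda(\mathcal X_k)=o(t_k)$ and $\mathcal E_k/t_k\to\mathcal E\in\mathbb S(U)\cap T_{\mathcal X}^\perp$. Let $\Xi$ be as in (iii), and let $\Xi_k$ be its compression to the orthogonal complement of the support $V_k$ of $\mathcal Y_k$. Then $\Xi_k\to\Xi$ and $\Xi_k\cdot\mathcal Y_k=0$, so $\langle\mathcal A,\Xi_k\cdot\mathcal E_k\rangle=o(t_k)$. Since $\Xi\cdot\mathcal A=\Xi\cdot\mathcal B$, the limit gives $\langle\Xi\cdot\mathcal B,\mathcal E\rangle=0$. By (iii), $\mathcal E=0$.

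Consequently $\|\mathcal Y_k-\mathcal X\|/t_k\to1$ and $\Lambda(\mathcal Y_k)=o(t_k)$. Moreover $\mathcal A-\mathcal Y_k\perp\mathbb S(V_k)$. Each unit vector of $T_{\mathcal Y_k}$ lies in $\mathbb S(V_k)+\Omega\cdot\mathcal Y_k$ for a uniformly bounded $\Omega$. Hence the gradient of $\|\mathcal A-\cdot\|^2$ on $\mathbb M_r$ at $\mathcal Y_k$ is $o(\|\mathcal Y_k-\mathcal X\|)$. This contradicts (i).

*Proof of (R3).* If $r=R$, the support is a smooth function on $\mathbb M_R$. Then (5.1) bounds the distance from $U_k$ to $U$ by $O(|g(Q_k)|)$, so $H$ is nonsingular.

If $r<R$, take a nonzero $w\in U\cap V^\perp$. Then $w^{\otimes d}\in\mathbb S(U)\cap T_{\mathcal X}^\perp$, so (iii) gives a $\Xi$ with $P_U(\Xi\cdot\mathcal B)\neq0$. As $e^{t\Xi}$ fixes $\mathcal X$,
$$f(e^{t\Xi}Q_*)=f(Q_*)+t^2\|P_U(\Xi\cdot\mathcal B)\|^2+O(t^3).$$
Thus $Q_*$ is a saddle.

*Proof of (R4).* Let $i=(m,n)$ and $j=(m',n')$ be distinct. In the entries of $\mathcal T=\mathcal A\bullet_1Q^T\cdots\bullet_dQ^T$,
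$$g_i=2d\sum_\alpha t_{m\alpha}t_{n\alpha},\qquad \partial_jg_i=2d(d-1)\sum_\beta t_{mm'\beta}\,t_{nn'\beta}+\cdots .$$
The multi-indices $\alpha,\beta$ have entries at most $R$. The omitted terms involve only tensor entries with at most one index above $R$.

For $R\ge2$, the quadratic form $g_i$ has rank at least four and is irreducible. Neither $g_j$ nor $\partial_jg_i$ is a multiple of it, since each contains a monomial that $g_i$ lacks. For $R=1$ and $f>0$, the equation $g_i=0$ means $t_{n1\dots1}=0$, and this variable divides neither form.

So the tensors $\mathcal T$ satisfying the conditions in (R4) form a set of codimension at least two. The same holds for the corresponding $(\mathcal A,Q)\in\mathbb S\times O_I$, and hence for the fiber over almost every $\mathcal A$. ∎

From now on $\mathcal A$ is regular. By (R1) and compactness, $f$ has finitely many stationary values. Fix one of them, $c$, and let $Z$ be the compact set of stationary points with value $c$. Covering the level set $\{f=c\}$ by finitely many neighborhoods, we obtain $\mu,e_0>0$ such that
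$$|g(Q)|^2\ge\mu|f(Q)-c|\quad\text{whenever }|f(Q)-c|\le e_0 . \tag{5.2}$$
Call a run *trapped* if $c-e_0\le f(Q_k)\le c$ for all $k$.

**Lemma 5.2.** *If $e_0$ is small enough, there are $C,\kappa>0$ and $\rho\in(0,1)$ such that every trapped run converges to some $Q_\infty\in Z$ and satisfies*
$$|g(Q_n)|\le C\rho^{n-k}|g(Q_k)|\quad(n\ge k),\qquad \|Q_k-Q_\infty\|\le C|g(Q_k)|.$$
*Each of its rotations satisfies $h_k''(0)\le-2\kappa$ and $|\theta_k|\le C|g(Q_k)|$.*

*Proof.* Put $e_k=c-f(Q_k)$. By (3.2) and (5.2),
$$\mu e_k\le|g(Q_k)|^2\le\frac{4M}{\varepsilon^2}(e_k-e_{k+1})\le\frac{4M}{\varepsilon^2}e_k . \tag{5.3}$$
So $e_k$ decreases geometrically, and the first estimate follows.

With $b=2/(\mu\varepsilon^2)$, we have $h_k(\theta)-h_k(0)\le e_k\le b\,h_k'(0)^2$ for all $\theta$. Taylor's formula at $\theta=2b\,h_k'(0)$ gives
$$h_k''(0)\le-\frac1{2b}+\frac23Mb\,|h_k'(0)|.$$
For small $e_0$ this is at most $-2\kappa$, where $\kappa=1/(8b)$.

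Next we show that $|\theta_k|\le\kappa/M$ if $e_0$ is small. Otherwise, (5.3) and compactness give two points $Q$ and $QG_j(\theta)$ of $Z$ with $0<|\theta|\le\pi/2$ and $\partial_j^2f(Q)\le-2\kappa$. By (R2) they give the same tensor $\mathcal X$. Its support lies in the intersection of their subspaces, which is spanned by the $R-1$ unrotated columns. Every subspace along the rotation contains these columns, so $f(QG_j(t))\ge\|\mathcal X\|^2=f(Q)$ for all $t$. This contradicts $\partial_j^2f(Q)<0$.

Now $h_k''\le-\kappa$ between $0$ and $\theta_k$, and $h_k'(\theta_k)=0$. Hence $|\theta_k|\le|g(Q_k)|/\kappa$. Summing the bounds $\|Q_{k+1}-Q_k\|\le\sqrt2|\theta_k|$ completes the proof. ∎

Around $z\in Z$ we use the coordinates $x\in\mathbb R^D$ given by $Q=z\exp(\sum_jx_jG_j'(0))$, where the sum runs over all $j=(m,n)$ with $m<n$. We pad $g$ and $H=H(z)$ with zeros in the directions that do not change the subspace. Uniformly in $z$, the function $g(Q)-Hx$ is $O(|x|^2)$ and its derivative is $O(|x|)$.

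Applying (5.2) along an eigenvector shows that the nonzero eigenvalues of $H$ have modulus at least $\mu/2$. Thus the pseudoinverse $H^+$ is continuous on $Z$, and
$$x^THx\le(2/\mu)|Hx|^2. \tag{5.4}$$

Let $\varphi(Q)$ be the probability that the random run from $Q$ never has $f>c$. This is a Borel function, and $\varphi(Q_k)$ is a martingale along a random run.

**Lemma 5.3.** *For each $r_0>0$ there is $\eta_0>0$ with the following property. Let $Q,Q'$ have coordinates $x,y$ at some $z\in Z$, and put $t=|g(Q)|+|g(Q')|$. If*
$$0<t\le\eta_0,\quad |x|,|y|\le t^{3/4},\quad \varphi(Q),\varphi(Q')\ge1-\eta_0,\quad (x-y)^TH(z)(x-y)\ge0,$$
*then $|g(Q)-g(Q')|<r_0t$.*

*Proof.* Suppose not, and take counterexamples with $\eta_0\to0$. Along a subsequence, $z$ converges to a point with Hessian $H$, while $g(Q)/t\to a$ and $g(Q')/t\to b$ with $a\ne b$. We have $g(Q)=H(z)x+O(t^{3/2})$, and likewise for $Q'$. By continuity of the pseudoinverse, $a$ and $b$ lie in the range of $H$, and
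$$\psi(a-b)\ge0,\qquad\text{where }\psi(v)=v^TH^+v .$$

Suppose that $a\ne0$ and $|a_j|\ge\|a\|_\infty/2$. Then $\pi_j(g(Q))\to\pi_j(a)>0$. The point $\tilde Q$ obtained from $Q$ by the optimal rotation $j$ satisfies
$$1-\varphi(\tilde Q)\le\frac{1-\varphi(Q)}{\pi_j(g(Q))}\to0 .$$
In particular, this rotation begins a trapped run. By Lemma 5.2, $H_{jj}<0$ and the angle $\theta$ is $O(t)$. Since $g(\tilde Q)=g(Q)+\theta(He_j+o(1))$ and $g_j(\tilde Q)=0$, we get
$$g(\tilde Q)/t\to a-\frac{a_j}{H_{jj}}He_j .$$
Call this an *update* of $a$ at $j$. The argument can be repeated any finite number of times. By Lemma 5.2, $n$ successive updates produce a vector of norm at most $C\rho^n|a|$. All of this also holds for $b$.

We now update the two vectors, not always simultaneously. While they are not both zero, choose $j$ that maximizes $\max(|a_j|,|b_j|)$. By symmetry, say $|a_j|\ge|b_j|$.

- If $|b_j|\ge|a_j|/2$, then $|b_j|\ge\|b\|_\infty/2$. Update both vectors at $j$. This increases $\psi(a-b)$ by $(a_j-b_j)^2/|H_{jj}|$.
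- If $|b_j|<|a_j|/2$, update only $a$. This increases $\psi(a-b)$ by $(a_j^2-2a_jb_j)/|H_{jj}|>0$.

Thus $\psi(a-b)$ never decreases, and it increases strictly whenever $a-b$ changes.

Both vectors reach or tend to zero. Indeed, a vector that is updated infinitely often tends to zero, and a vector with the larger maximum norm is updated at each stage. So $\psi(a-b)\to0$. As it was nonnegative initially, $a-b$ never changes. Hence $a=b$ from the start, a contradiction. ∎

**Lemma 5.4.** *Let $Q_*\in Z$ and $\lambda>0$. There is $\eta>0$ with the following property. If $Q\ne Q'$ are within $\eta$ of $Q_*$ and $\varphi(Q),\varphi(Q')>1-\eta$, then the difference $\delta$ of their coordinates at $Q_*$ satisfies*
$$\delta^TH(Q_*)\delta<2\lambda|\delta|^2 .$$

*Proof.* Suppose that the inequality fails. We derive a contradiction for small $\eta$. Constants may depend on $\lambda$, but not on $\eta$, $Q$ or $Q'$.

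*Coupling the runs.* Let $Q_k,Q_k'$ be random runs from $Q,Q'$. Put
$$\gamma_k=g(Q_k)-g(Q_k'),\qquad t_k=|g(Q_k)|+|g(Q_k')|,\qquad r_k=|\gamma_k|/t_k,$$
with $r_k=1$ if $t_k=0$. If both gradients are nonzero, their normalizations differ by at most $4r_k$. The two distributions (3.3) then have total variation distance at most $Kr_k$, for a constant $K\ge1$. We couple the draws so that, given the past, they differ with probability at most $Kr_k$.

Let $\tau\le\infty$ be the first $n$ with $\sum_{k\le n}r_k>1/(4K)$. Both gradients are nonzero for $k<\tau$, and the probability that the pairs differ at some $k<\tau$ is at most $1/4$. By the maximal inequality for nonnegative martingales [6], each run has $\varphi\ge1-\sqrt\eta$ at all times with probability at least $1-\sqrt\eta$.

For $\eta\le1/16$, we can therefore fix an outcome in which the pairs agree for all $k<\tau$, and $\varphi\ge1-\sqrt\eta$ along both runs. For small $\eta$, both runs are trapped.

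*One common rotation.* Use coordinates $x_k,y_k$ at $z=\lim Q_k$, and put
$$H=H(z),\quad q(x)=x^THx,\quad \delta_k=x_k-y_k,\quad \omega_k=|x_k|+|y_k| .$$
By Lemma 5.2, both runs stay within $C\eta$ of $Q_*$, and
$$t_1\le C\eta,\qquad t_n\le C\rho^{n-k}t_k\quad(n\ge k),\qquad \omega_k\le Ct_k+|\delta_k|. \tag{5.5}$$
The change of coordinates from $Q_*$ to $z$ has derivative within $O(\eta)$ of the identity. So $q(\delta_1)\ge\lambda|\delta_1|^2$ for small $\eta$. We also have
$$\gamma_k=H\delta_k+O(\omega_k|\delta_k|). \tag{5.6}$$

For $k<\tau$, let $j$ be the common pair and $s_k$ the difference of the two angles. Both angles are $O(\omega_k)$, so $\omega_{k+1}\le C\omega_k$. Moreover $H_{jj}\le-\kappa$. In coordinates, the rotation is $(x,\theta)\mapsto x+\theta e_j$ plus a term with derivative $O(|x|+|\theta|)$. Since $(\gamma_{k+1})_j=0$, (5.6) gives
$$(H\delta_k)_j+s_kH_{jj}=O\big(\omega_k(|\delta_k|+|s_k|)\big).$$
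Hence $|s_k|\le C|\delta_k|$, and
$$\delta_{k+1}=\delta_k+s_ke_j+O(\omega_k|\delta_k|),\qquad q(\delta_{k+1})\ge q(\delta_k)+\kappa s_k^2-C\omega_k|\delta_k|^2. \tag{5.7}$$

*Positive curvature persists.* Define the nondecreasing positive sequence
$$a_n=\lambda|\delta_1|^2+\kappa\sum_{k<n}s_k^2 .$$
With $C_1=4/\min(\lambda,\kappa)$, we claim that for every finite $n\le\tau$,
$$|\delta_n|^2\le C_1na_n,\qquad q(\delta_n)\ge a_n/2,\qquad a_n\le(16/\mu)|\gamma_n|^2. \tag{5.8}$$

Assume this for all $k<n$. Since $|\gamma_k|\le t_k$, (5.5) gives $\omega_k\le C\sqrt k\,t_k$ for $k<n$. Together with $\omega_n\le C\omega_{n-1}$, or $\omega_1\le C\eta$ when $n=1$, this yields
$$\sum_{k\le n}k\,\omega_k\le C\eta, \tag{5.9}$$
with $C$ independent of $n$.

For small $\eta$, the first part of (5.7) now gives $|\delta_n|\le2(|\delta_1|+\sum_{k<n}|s_k|)$. The first claim follows by the Cauchy–Schwarz inequality. Summing the second part of (5.7) gives $q(\delta_n)\ge(1-C\eta)a_n$, which proves the second claim. Finally, by (5.4), (5.6) and (5.9),
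$$a_n/2\le(2/\mu)|H\delta_n|^2\le(4/\mu)|\gamma_n|^2+C\eta^2a_n,$$
which proves the third.

*The contradiction.* Let $n\le\tau$ be finite and $k\le n$. By (5.6)–(5.9),
$$|\gamma_k|\le|\gamma_n|+C\sum_{i=k}^{n-1}|s_i|+C\sum_{i=k}^n\omega_i|\delta_i|\le|\gamma_n|+C\sqrt{(n-k+1)a_n}\le C\sqrt{n-k+1}\,|\gamma_n|.$$
With (5.5), this gives $r_k\le C\sqrt{n-k+1}\,\rho^{n-k}r_n$. Therefore $\sum_{k\le n}r_k\le C_2r_n$ for a constant $C_2$.

Take $r_0=1/(4KC_2)$ in Lemma 5.3. By (5.8), $t_n>0$ and $q(\delta_n)>0$. Since $t_n\le C\eta\rho^n$, we also have $\omega_n\le C\sqrt n\,t_n\le t_n^{3/4}$ for small $\eta$, uniformly in $n$. So for small $\eta$ the lemma applies and gives $r_n<r_0$. Then $\sum_{k\le n}r_k<1/(4K)$, that is, $n\ne\tau$.

Thus $\tau=\infty$. But now (5.8) gives $0<\lambda|\delta_1|^2\le(16/\mu)t_n^2$ for all $n$, while $t_n\to0$. ∎

Call a subset of $O_I$ *thin* if its $(D-1)$-dimensional Hausdorff measure is zero, and write $\Sigma_j=\{g_j=0\}$. We need this finer notion because every iterate after the first lies in some $\Sigma_j$.

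**Lemma 5.5.** *If $E$ is thin, the starting points from which some run meets $E$ form a null set.*

*Proof.* By (R3), $\mathcal A\ne0$, so $f>0$ almost everywhere. Since $f$ does not decrease along runs, we may work in $\{f>0\}$.

For a pair $j$, the set $E^j=\{QG_j(\theta):Q\in E,\ \theta\in\mathbb R\}$ is null and invariant under the rotation $j$. We claim that $E^j\cap\Sigma_i$ is thin for $i\ne j$. The part where $\partial_jg_i=0$ is thin by (R4). On the remaining part of $\Sigma_i$, the map $(Q,\theta)\mapsto QG_j(\theta)$ is a local diffeomorphism into $O_I$. It takes $(E^j\cap\Sigma_i)\times\mathbb R$ into a null set, so the claim follows from Fubini's theorem.

Fix a finite sequence of pairs $j_1,\dots,j_k$ in which consecutive pairs differ. If a run with these pairs has $Q_{k+1}\in E$ and $k\ge2$, then $Q_k$ lies in the thin set $E^{j_k}\cap\Sigma_{j_{k-1}}$. By induction, $Q_2$ lies in a thin set, and so $Q_1$ lies in a null set. There are only countably many such sequences. ∎

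**Theorem 5.6.** *Let $d\ge3$ and $1\le R<I$. There is a nonzero polynomial $\Delta$ on $\mathbb S$ such that the following hold whenever $\Delta(\mathcal A)\ne0$.*

*(a) For every starting point and every admissible choice of pairs, Algorithm 1 converges to a stationary point $Q_\infty$. Moreover $\|Q_k-Q_\infty\|=O(\rho^k)$, where $\rho<1$ depends only on $\mathcal A$, $R$ and $\varepsilon$.*

*(b) If the pairs are drawn according to (3.3), then for almost every starting point, $Q_\infty$ is a nondegenerate local maximizer with probability one.*

*For any fixed starting point, such as the identity, the conclusion of (b) holds for Lebesgue-almost every $\mathcal A\in\mathbb S$.*

*Proof.* Take $\Delta$ from Lemma 5.1.

(a) By (3.2), $f(Q_k)$ increases to a limit $c$ and $g(Q_k)\to0$. So $c$ is one of the finitely many stationary values, and a tail of the run is trapped. Lemma 5.2 applies.

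(b) If $I=2$, the first rotation from a nonstationary start reaches a global maximizer, and (R3) applies. Almost every start is nonstationary, since $f$ is analytic and, by (R3), not constant.

Let $I\ge3$, so that $N\ge2$. By (R4), the stationary points with $f>0$ form a thin set. By Lemma 5.5, no run stops, except from a null set of starting points.

Fix a stationary value $c$ and a pair $j$. Let $Q_*\in Z$ be a saddle with $H_{jj}<0$, and choose $v$ with $v^THv>0$. Subtracting $(Hv)_je_j/H_{jj}$ from $v$ does not decrease $v^THv$. So we may assume
$$(Hv)_j=0,\qquad |v|=1,\qquad v^THv=3\lambda>0 .$$
Near $Q_*$, the set $\Sigma_j$ is a smooth hypersurface, and $v$ is tangent to it at $Q_*$. Choose local coordinates on $\Sigma_j$ whose first direction at $Q_*$ is $v$. In a small open neighborhood $W$ of $Q_*$, every chord $\delta$ of a first-coordinate curve satisfies $\delta^THδ\ge2\lambda|\delta|^2$. By Lemma 5.4, after shrinking $W$, each such curve meets $\{\varphi>1-\eta\}$ at most once in $W$. By Fubini's theorem,
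$$W\cap\Sigma_j\cap\{\varphi>1-\eta\} \tag{5.10}$$
is thin.

Countably many of these neighborhoods cover the saddles in $Z$ with $H_{jj}<0$. Let $E$ be the union of the corresponding sets (5.10), over all $c$ and $j$. Then $E$ is thin. By Lemma 5.5, for almost every $Q_1$ no run stops and no run meets $E$. Fix such a $Q_1$.

Consider the event that the random run converges to a saddle with value $c$. Lévy's zero-one law [6] says that the conditional probabilities of an event, given the past, converge almost surely to its indicator. Applied to $\{f(Q_k)\le c\text{ for all }k\}$, it gives $\varphi(Q_k)\to1$ almost surely on the event considered.

Some pair $j$ is used infinitely often, and $H_{jj}(Q_\infty)\le-2\kappa$ by Lemma 5.2. Hence $Q_\infty$ lies in one of the neighborhoods chosen for $c$ and $j$. After each sufficiently late use of $j$, the iterate lies in the corresponding set (5.10). This is impossible by the choice of $Q_1$. So convergence to a saddle has probability zero, and (R3) proves (b).

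For the last statement, the probability of failure is a Borel function of $\mathcal A\bullet_1Q_1^T\cdots\bullet_dQ_1^T$. By (b), its mean is zero when $\mathcal A$ is standard Gaussian on $\mathbb S$ and $Q_1$ is independent and Haar distributed. The Gaussian measure is orthogonally invariant, so the mean is also zero for each fixed $Q_1$. ∎

## 6. Conclusions

For generic symmetric tensors of order at least three, the Jacobi algorithm of [10] converges linearly from every starting point. If its admissible pairs are drawn according to (3.3), then from almost every start the limit almost surely gives a strict locally best approximation. Section 4.1 shows that the gradient condition (3.1) alone does not give this optimality. Section 4.2 shows that convergence of all runs requires a restriction on the tensor.

The constants in the proof are not explicit, and the limit need not be globally optimal. Part (b) does not directly cover a starting point computed from the tensor, such as the truncated higher-order singular value decomposition. It does cover an arbitrarily small random perturbation of that point, provided the perturbation has a density on $O_I$. We have not determined whether local optimality also holds for the purely greedy rule, or for the cyclic order without the test (3.1).

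## References

[1] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[2] Z. Chen, Y. Li, and Z. Li, *Randomized coordinate gradient descent almost surely escapes strict saddle points*, arXiv:2508.07535.

[3] Z. Chen, Y. Li, and J. Lu, *On the global convergence of randomized coordinate gradient descent for non-convex optimization*, arXiv:2101.01323.

[4] L. De Lathauwer, B. De Moor, and J. Vandewalle, *On the best rank-1 and rank-$(R_1,R_2,\dots,R_N)$ approximation of higher-order tensors*, SIAM J. Matrix Anal. Appl., 21 (2000), pp. 1324–1342.

[5] J. Draisma, G. Ottaviani, and A. Tocino, *Best rank-$k$ approximations for tensors: generalizing Eckart–Young*, arXiv:1711.06443.

[6] R. Durrett, *Probability: Theory and Examples*, 5th ed., Cambridge University Press, 2019, Chapter 4.

[7] S. Friedland, V. Mehrmann, R. Pajarola, and S. K. Suter, *On best rank one approximation of tensors*, arXiv:1112.5914.

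[8] V. Guillemin and A. Pollack, *Differential Topology*, Prentice-Hall, 1974.

[9] S. Hu and K. Ye, *Generic linear convergence for algorithms of non-linear least squares over smooth varieties*, arXiv:2503.06877.

[10] M. Ishteva, P.-A. Absil, and P. Van Dooren, *Jacobi algorithm for the best low multilinear rank approximation of symmetric tensors*, SIAM J. Matrix Anal. Appl., 34 (2013), pp. 651–672. Numbering refers to the preprint version.

[11] R. Jin, J. Kileel, T. G. Kolda, and R. Ward, *Scalable symmetric Tucker tensor decomposition*, arXiv:2204.10824.

[12] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht, *First-order methods almost always avoid saddle points*, arXiv:1710.07406.

[13] J. Li, K. Usevich, and P. Comon, *Globally convergent Jacobi-type algorithms for simultaneous orthogonal symmetric tensor diagonalization*, SIAM J. Matrix Anal. Appl., 39 (2018), pp. 1–22.

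[14] J. Milnor, *Morse Theory*, Princeton University Press, 1963.

[15] A. M. Ostrowski, *On the linear iteration procedures for symmetric matrices*, Rend. Mat. Appl., 14 (1954), pp. 140–163.

[16] Z. Sheng, J. Li, and Q. Ni, *Jacobi-type algorithms for homogeneous polynomial optimization on Stiefel manifolds with applications to tensor approximations*, Math. Comp., 92 (2023), doi:10.1090/mcom/3834.

[17] K. Usevich, J. Li, and P. Comon, *Approximate matrix and tensor diagonalization by unitary transformations: convergence of Jacobi-type algorithms*, arXiv:1905.12295.
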